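# The Cost of Provable Bounds in Unsupervised Feature Selection: Best-Case Lower Bounds for Search with Eigenvalue Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search algorithms for selecting $k$ columns of a matrix come with guarantees on their suboptimality. Each guarantee amounts to a lower bound on the optimal error. One such bound, the error of rank-$k$ PCA, needs no search. We study how much search is needed to improve it by a factor $\gamma>1$.

Let $d=(k+1)(1-1/\gamma)$ and let $p\le1$ be the largest leverage score. On *every* matrix of rank above $k$, a search of the subsets graph that proves this improvement from eigenvalue heuristics must expand at least $(1-j/d)\binom kj p^{-j}$ nodes, for every integer $0\le j<d$. With $k=100$, an improvement of 8% always takes more than $10^9$ expansions. For non-integer $d<k$ the bound is attained up to a factor independent of the number of columns.

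To handle more general pruning we strengthen the classic $k+1$ bound for column subset selection. There are always $k$ columns such that *every* subset $T$ of them, completed by the best $k-|T|$ free vectors, has error at most $|T|+1$ times the PCA error. This factor is optimal for each subset size.

## 1 Introduction

Unsupervised feature selection looks for a few features from which all the others can be approximately recovered. Let $X$ be a real $m\times n$ matrix whose columns $x_1,\dots,x_n$ are the features, and let $X_T$ be the submatrix with column set $T$. The error of $T$ is

$$g(T)=\min_A\|X-X_TA\|_F^2. \tag{1}$$

The Column Subset Selection Problem (CSSP) asks for the smallest error $g_*$ among sets of $k$ columns. We assume throughout that $1\le k<\operatorname{rank}X$, so that the error $f_0$ of the best rank-$k$ approximation (the PCA error) is positive.

The A\* algorithm of (Arai, Maung, and Schweitzer 2015) solves the CSSP exactly, but is practical only for small $k$. The Weighted A\* algorithms of (Arai et al. 2016) are much faster and have adjustable guarantees. A guarantee on the returned error $g_{**}$, such as $g_{**}\le g_*+\delta$, can be read as the lower bound $g_*\ge g_{**}-\delta$. It is informative to the extent that it improves on $g_*\ge f_0$.

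The CSSP is NP-complete (Shitov 2021), so one expects strong guarantees to be expensive on some matrices. This leaves open the possibility that they are cheap on favorable data. We show that, for these algorithms, no data is favorable. Our results are the following.

1. **A lower bound for every matrix.** For fixed $\gamma>1$, proving $g_*\ge\gamma f_0$ by a search of the subsets graph with eigenvalue heuristics takes a number of expansions exponential in $k$ (Theorem 1). This holds for every expansion order, and hence for every weight. A related bound holds for branch and bound.

2. **A hereditary form of the $k+1$ bound.** Some selection of $k$ columns has all its subsets $T$ within a factor $|T|+1$ of PCA, once they are completed by $k-|T|$ free vectors (Theorem 2). This limits every proof that rules out selections by the heuristic values of their subsets.

3. **Matching examples.** The factor $|T|+1$ is optimal. For $1<\gamma<k+1$ the exponent in Theorem 1 is optimal, and for $2<\gamma<k+1$ so is the exponent for general pruning, in both cases apart from finitely many values of $\gamma$ (Theorem 3).

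The lower bounds concern *proving* that a selection is good. A short run may still *find* an excellent selection, as the experiments of (Arai et al. 2016) suggest.

Section 2 reviews earlier work and defines the search model. Sections 3, 4 and 5 prove the three results in order.

## 2 The current state-of-the-art

The basic relation between selection and PCA is due to (Deshpande et al. 2006):

$$f_0\le g_*\le(k+1)f_0. \tag{2}$$

They also show that the factor $k+1$ cannot be reduced.

### 2.1 Algebraic and randomized algorithms

A selection meeting (2) can be computed in polynomial time (Deshpande and Rademacher 2010), and even from a single SVD (Osinsky 2023). Adaptive Randomized Pivoting, or **ARP** (Cortinovis and Kressner 2024), randomizes Osinsky's algorithm and meets (2) in expectation. ARP is the sequential sampler of a projection determinantal process (Hough et al. 2006). See (Epperly 2025) for its relation to volume sampling.

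The analyses of Osinsky and of Cortinovis and Kressner bound the growth of a residual at each step. We use that estimate, and reprove it as Lemma 2. It controls the *prefixes* of one ordering of the selection. Theorem 2 controls all $2^k$ subsets at once, and we are not aware of an earlier bound of this kind that is independent of $k$.

### 2.2 Heuristic search and its guarantees

The nodes of the *subsets graph* are the column sets of size at most $k$, and an edge adds one column. The root is the empty set and the goals are the sets of size $k$.

At a node $T$, let $f(T)$ be the smallest error of approximating $X$ from $X_T$ together with $k-|T|$ arbitrary vectors. Project $X$ on the orthogonal complement of the span of $X_T$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of the result. The heuristics of (Arai et al. 2016) are

$$f(T)=\sum_{t>k-|T|}\lambda_t,\qquad h(T)=g(T)-f(T),\qquad b(T)=\min_{0\le r\le k-|T|}(r+1)\sum_{t>r}\lambda_t .$$

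When columns are added, $f$ does not decrease, and $g$ and $h$ do not increase. Their values at the root are $f_0,g_0,h_0$. At a goal, $f=b=g$ and $h=0$. At every node,

$$b(T)\le(k+1-|T|)\,f(T). \tag{3}$$

A *search* maintains a fringe $F$, which initially holds the root. To *expand* a non-goal fringe node is to close it, remove it from $F$, and add to $F$ its children that are not closed. We allow any expansion order. On a path from the root, the first node that is not closed is in $F$. Therefore $g_*\ge\min_{T\in F}f(T)$. We say that the search **proves** the bound $L$ when

$$f(T)\ge L\quad\text{for all }T\in F.$$

The following algorithms repeatedly pick the fringe node of smallest priority $f'$. They return it if it is a goal and expand it otherwise.

| Name | $f'$ | Published guarantee |
|---|---|---|
| CSSP-A\* | $f$ | $g_{**}=g_*$ |
| CSSP-WA\*-g | $f+\epsilon g$ | $g_{**}\le g_*+\epsilon g_0$ |
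| CSSP-WA\*-h | $f+\epsilon h$ | $g_{**}\le g_*+\epsilon h_0$ |
| CSSP-WA\*-b | $f+\epsilon b$ | $g_{**}\le(1+\epsilon(k+1))g_*$ |

The approach was extended in (He et al. 2019) to combinations of selected and extracted features, where $f$ itself is the objective.

### 2.3 Lower bounds on search

It is classical that A\* with a monotone $f$ expands every node whose $f$ value is below the optimum (Pearl 1984; Dechter and Pearl 1985). The difficulty is to count those nodes. Exponential lower bounds on search are known for random tree models (Pearl 1984), random knapsack problems (Chvátal 1980), and particular families of planning tasks (Helmert and Röger 2008). Like NP-completeness, these results concern chosen or random inputs. Our count applies to each input matrix.

## 3 A lower bound for every matrix

Let $V$ be a $k\times n$ matrix whose orthonormal rows are $k$ dominant right singular vectors of $X$, and let $v_1,\dots,v_n$ be its columns. The leverage scores $\ell_i=\|v_i\|^2$ sum to $k$. Define

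$$p=\max_i\ell_i,\qquad \bar p=\frac1k\sum_i\ell_i^2 .$$

Then $k/n\le\bar p\le p\le1$. The average $\bar p$ can be small even when a few scores are close to 1.

**Theorem 1:** Let $X$ have rank above $k$. Let $\gamma>1$, let $d=(k+1)(1-1/\gamma)$, and let $j$ be an integer with $0\le j<d$. The number $N_j$ of sets $T$ with $|T|=j$ and $f(T)<\gamma f_0$ satisfies

$$N_j\ \ge\ \Big(1-\frac jd\Big)\binom kj\,p^{-j},\qquad\quad N_j\ \ge\ \Big(1-\frac jd\Big)^2\binom kj\,\bar p^{\,-j}. \tag{4}$$

A search that proves $\gamma f_0$ has expanded all these sets.

**Proof:** Suppose a search proves $\gamma f_0$, and let $f(T)<\gamma f_0$. By monotonicity, no node on a path from the root to $T$ is in $F$. Hence all of them are closed, including $T$. It remains to prove (4).

Write $\Delta(T)=\det(V_T^\top V_T)$. Lemmas 1 and 2 below give a random path $T_0,\dots,T_k$ from the root to a goal such that, for every set $T$ of size $j$,

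$$\Pr[T_j=T]=\frac{\Delta(T)}{\binom kj},\qquad\text{and}\qquad \mathbb E\,f(T_j)\le\frac{k+1}{k+1-j}\,f_0 .$$

Apply Markov's inequality to $f(T_j)-f_0\ge0$. Since $\gamma-1=d/(k+1-d)$,

$$\Pr[f(T_j)\ge\gamma f_0]\le\frac{j}{k+1-j}\cdot\frac{k+1-d}{d}\le\frac jd .$$

The sets counted by $N_j$ thus have total probability at least $1-j/d$. Hadamard's inequality gives $\Delta(T)\le\prod_{i\in T}\ell_i\le p^j$, and the first bound follows.

For the second bound let $D=\operatorname{diag}(\ell_1,\dots,\ell_n)$. The matrix $D^{1/2}V^\top VD^{1/2}$ is positive semidefinite, with rank at most $k$ and trace $k\bar p$. The sum of its principal minors of order $j$ is the $j$th elementary symmetric function of its eigenvalues. By the inequalities of Hadamard and Maclaurin,

$$\sum_{|T|=j}\Delta(T)^2\le\sum_{|T|=j}\Delta(T)\prod_{i\in T}\ell_i\le\binom kj\bar p^{\,j}.$$

The Cauchy–Schwarz inequality now gives

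$$\Big(1-\frac jd\Big)^2\le N_j\sum_{|T|=j}\Pr[T_j=T]^2\le \frac{N_j\,\bar p^{\,j}}{\binom kj}.\qquad\blacksquare$$

Take $j=\lfloor d/2\rfloor$, which is at most $k/2$. Using only $p\le1$, we get at least $2^{\lfloor d/2\rfloor-1}$ expansions. For fixed $\gamma$ this is exponential in $k$. For fixed $k$ and $\gamma$, on matrices with $\bar p=O(k/n)$, the theorem gives $\Omega(n^{\lceil d\rceil-1})$ expansions.

### 3.1 A random path

The path is the one generated by ARP. Start with $T_0=\emptyset$. Given $T_j$ with $j<k$, let $u_i$ be the component of $v_i$ orthogonal to the columns of $V_{T_j}$. Since $VV^\top=I$, we have $\sum_i\|u_i\|^2=k-j$. Form $T_{j+1}$ by adding column $i$ with probability $\|u_i\|^2/(k-j)$.

The next two lemmas restate known facts in the form that we need. The first is from (Hough et al. 2006). The computation in the second is from (Osinsky 2023; Cortinovis and Kressner 2024).

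**Lemma 1:** Given $T_k$, the order in which its columns were added is uniformly random. For a set $T$ of size $j\le k$,

$$\Pr[T_j=T]=\Delta(T)\Big/\binom kj,\qquad \Pr[T\subseteq T_k]=\Delta(T).$$

**Proof:** A Gram determinant is the product of the squared lengths produced by Gram–Schmidt. So the path begins with any given ordering of $T$ with probability $\Delta(T)/\big(k(k-1)\cdots(k-j+1)\big)$. This does not depend on the ordering, which gives uniformity and the first formula. By uniformity, $\Pr[T_j=T]=\Pr[T\subseteq T_k]/\binom kj$. ∎

**Lemma 2:** For every stopping time $\sigma\in\{0,\dots,k\}$ of the path,

$$\mathbb E\big[(k+1-\sigma)\,f(T_\sigma)\big]\le(k+1)f_0. \tag{5}$$

**Proof:** Let $Y=X-XV^\top V$, with columns $y_i$. Then $\|Y\|_F^2=f_0$ and $YV^\top=0$. For a node $T$ on the path, the vectors $v_i$ with $i\in T$ are independent. Let $W_T$ be the $m\times k$ matrix that maps $v_i$ to $y_i$ for $i\in T$ and vanishes on the orthogonal complement of these vectors. Define

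$$\phi(T)=\|Y-W_TV\|_F^2=f_0+\|W_T\|_F^2 .$$

We first show that $f(T)\le\phi(T)$. The matrix $H=XV^\top+W_T$ satisfies $Hv_i=x_i$ for $i\in T$. Extending these $v_i$ to a basis of $\mathbb R^k$ shows that the range of $H$ is spanned by $X_T$ and $k-|T|$ further vectors. Hence $f(T)\le\|X-HV\|_F^2=\phi(T)$.

Now let $T=T_j$ with $j<k$, and put $r_i=y_i-W_Tv_i$, so that $\sum_i\|r_i\|^2=\phi(T)$. If $u_i\ne0$, then

$$W_{T\cup\{i\}}=W_T+r_iu_i^\top/\|u_i\|^2 .$$

The two terms are orthogonal because $W_Tu_i=0$. Adding column $i$ therefore increases $\phi$ by $\|r_i\|^2/\|u_i\|^2$, and

$$\mathbb E[\phi(T_{j+1})\mid T_0,\dots,T_j]=\phi(T_j)+\frac1{k-j}\sum_{i:\,u_i\ne0}\|r_i\|^2\le\frac{k+1-j}{k-j}\,\phi(T_j).$$

Thus $(k+1-j)\phi(T_j)$ is a supermartingale with initial value $(k+1)f_0$. Optional stopping and $f\le\phi$ give (5). ∎

The quantity inside (5) is the right side of (3). In (Arai et al. 2016) it is an upper bound on the error, used to steer the search toward a goal. Here it limits how quickly the lower bound $f$ can grow.

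### 3.2 Consequences for the Weighted A\* algorithms

**Corollary 1:** Let $\epsilon\ge0$. On termination, each algorithm has proved the bound $L$ below. Whenever $L>f_0$, its number of expansions is at least each of the bounds in (4) with $\gamma=L/f_0$.

| Name | $L$ |
|---|---|
| CSSP-A\* | $g_*$ |
| CSSP-WA\*-g | $(1+\epsilon)g_{**}-\epsilon g_0$ |
| CSSP-WA\*-h | $g_{**}-\epsilon h_0$ |
| CSSP-WA\*-b | $(1+\epsilon)g_{**}/(1+\epsilon k)$ |

**Proof:** The returned goal has the smallest priority in the fringe. That priority is $(1+\epsilon)g_{**}$ for the g and b variants, and $g_{**}$ for the h variant. Every fringe node $T$ satisfies $g(T)\le g_0$ and $h(T)\le h_0$. The root has been expanded, so (3) also gives $b(T)\le kf(T)$. Substituting these bounds in $f'(T)$ gives $f(T)\ge L$ in each case. CSSP-A\* is the case $\epsilon=0$. ∎

Replacing $g_{**}$ by $g_*$ gives bounds that depend only on the input and on $\epsilon$. For example, if $g_*\ge1.4f_0$ and $\epsilon h_0\le0.2f_0$, then (4) applies to CSSP-WA\*-h with $\gamma=1.2$.

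Each $L$ above is at least the lower bound on $g_*$ given by the guarantee listed in Section 2.2. The next corollary therefore limits what those guarantees can say after a short run.

**Corollary 2:** Let $j$ be an integer with $1\le j\le k/2$. A search that makes at most $\frac12\binom kj p^{-j}$ expansions proves no bound larger than $\frac{k+1}{k+1-2j}f_0$.

**Proof:** A larger bound has $d>2j$, so that $1-j/d>1/2$ in (4). ∎

In particular, $k^{O(1)}$ expansions improve the PCA bound by a factor of at most $1+O(1/k)$. The following table evaluates (4) at $k=100$, the largest value in the experiments of (Arai et al. 2016). The entries are rounded down.

| $\gamma$ | $j$ | Expansions needed, any matrix | Expansions needed if $p\le0.1$ |
|---|---|---|---|
| 1.05 | 4 | $6\cdot10^{5}$ | $6\cdot10^{9}$ |
| 1.08 | 7 | $10^{9}$ | $10^{16}$ |
| 1.2 | 16 | $6\cdot10^{16}$ | $6\cdot10^{32}$ |
| 1.5 | 33 | $5\cdot10^{24}$ | $5\cdot10^{57}$ |

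### 3.3 Other heuristics, and branch and bound

One may hope to avoid Theorem 1 by computing a better lower bound from the eigenvalues. Call a heuristic $\hat f$ *admissible* if, on every matrix, $\hat f(T)\le g(S)$ for all goals $S\supseteq T$.

**Corollary 3:** Let $\hat f$ be admissible, and suppose $\hat f(T)$ depends on the data only through $X_T$ and $XX^\top$. Then $\hat f\le f$. Hence the bounds (4) also apply to a search whose fringe satisfies $\hat f\ge\gamma f_0$.

**Proof:** Let $Z$ be the block of columns outside $T$, and let $P$ project on the orthogonal complement of the span of $X_T$. Replace $Z$ by $ZO$, where $O$ is a square orthogonal matrix of right singular vectors of $PZ$, in decreasing order of singular values. This changes neither $X_T$ nor $XX^\top$, so it does not change $\hat f(T)$.

The columns of $PZO$ are orthogonal, with squared norms $\lambda_1,\lambda_2,\dots$. Adding the first $k-|T|$ new columns to $T$ gives a goal of error $f(T)$. Admissibility on the new matrix gives $\hat f(T)\le f(T)$. ∎

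Another possibility is to branch on including or excluding a column. In a *branching tree* each vertex has a set $I$ of included columns and a set $J$ of excluded columns, both empty at the root. An internal vertex has $|I|<k$ and chooses any column $i\notin I\cup J$. Its children are $(I\cup\{i\},J)$ and $(I,J\cup\{i\})$.

We allow any subproblem with at most $r$ non-excluded columns to be solved at no cost. Ordinary branch and bound is the case $r=k$.

**Corollary 4:** Let $\gamma,j,N_j$ be as in Theorem 1, and let $r\ge k$. Suppose every leaf of a branching tree satisfies $f(I)\ge\gamma f_0$ or $n-|J|\le r$. Then the tree has at least $N_j/\binom rj$ leaves. For $r=k$ this is at least $(1-j/d)^2\,\bar p^{\,-j}$.

**Proof:** Take a set $T$ counted by $N_j$. Descend the tree, including a column exactly when it belongs to $T$. The leaf reached has $I\subseteq T$ and $J\cap T=\emptyset$. Since $f(I)\le f(T)<\gamma f_0$, it must satisfy $n-|J|\le r$. At most $\binom rj$ sets reach any such leaf. ∎

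## 4 General pruning and a hereditary bound

A *cover* is a family of nodes such that every goal contains one of them. It *proves* $L$ if $f\ge L$ on all its members. Every fringe is a cover. A general cover can be much smaller than a fringe, because one member rules out all its supersets, whatever the order in which their columns would be added.

To bound covers we need selections in which no small subset has a large value of $f$. A union bound over the subsets would lose a factor that depends on $k$. The next theorem has no such loss.

**Theorem 2:** Every matrix $X$ of rank above $k$ has a set $S$ of $k$ columns such that

$$f(T)\le(|T|+1)\,f_0\qquad\text{for every }T\subseteq S. \tag{6}$$

More generally, for every $c\ge1$ the ARP selection $T_k$ satisfies

$$\Pr\big[\,f(T)>c\,(|T|+1)f_0\ \text{ for some }T\subseteq T_k\,\big]<\frac1c. \tag{7}$$

**Proof:** Call a node $T$ *bad* if $f(T)>c(|T|+1)f_0$. The root is not bad. Let $B$ be the event that $T_k$ contains a bad set. We may assume $\Pr[B]>0$.

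Let $\sigma$ be the first time at which $T_\sigma$ contains a bad set, with $\sigma=k$ if there is no such time. This is a stopping time. On $B$, let $w$ be the smallest size of a bad subset of $T_\sigma$. Monotonicity of $f$ gives $f(T_\sigma)>c(w+1)f_0$ on $B$.

The event $B$ is determined by $T_k$, and given $T_k$ the order of its columns is uniform by Lemma 1. Lemma 3 below, applied to the bad subsets of $T_k$, therefore gives

$$\mathbb E[(k+1-\sigma)(w+1)\mid B]\ge k+1 .$$

Combining this with Lemma 2,

$$\begin{aligned}(k+1)f_0&\ge\mathbb E[(k+1-\sigma)f(T_\sigma)]\\&>c\,f_0\,\Pr[B]\;\mathbb E[(k+1-\sigma)(w+1)\mid B]\\&\ge c\,(k+1)f_0\,\Pr[B].\end{aligned}$$

This proves (7). For $c=1$ it says that with positive probability $T_k$ contains no bad set, which proves (6). ∎

**Lemma 3:** Let $S$ have $k$ elements, and let $\mathcal B$ be a nonempty family of nonempty subsets of $S$. Order $S$ uniformly at random, and let $T_t$ be the set of its first $t$ elements. Let $\sigma$ be the first $t$ such that $T_t$ contains a member of $\mathcal B$. Let $w$ be the smallest size of a member contained in $T_\sigma$. Then

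$$\mathbb E[(k+1-\sigma)(w+1)]\ge k+1 .$$

**Proof:** Call $x\in U$ *pivotal* for $U\subseteq S$ if $U$ contains a member of $\mathcal B$ and $U\setminus\{x\}$ does not. Let $\kappa(U)$ be the number of pivotal elements.

We have $\sigma=t$ exactly when the $t$th element is pivotal for $T_t$. Given $T_t$, that element is uniform in $T_t$. Hence

$$t\,\Pr[\sigma=t]=\mathbb E\,\kappa(T_t).$$

If $t<\sigma$ then $\kappa(T_t)=0$. If $t\ge\sigma$ then $T_t$ contains a member of size $w$. Every pivotal element must belong to that member, so $\kappa(T_t)\le w$. Summing over $t=1,\dots,k$ gives

$$\mathbb E\,\sigma=\mathbb E\sum_{t=1}^k\kappa(T_t)\le\mathbb E[(k+1-\sigma)\,w].$$

Add $\mathbb E[k+1-\sigma]$ to both sides. ∎

Counting pivotal elements in this way is the idea behind Russo's formula (Russo 1981) and the sampling lemma of (Gärtner and Welzl 2001).

The case $T=S$ of (6) is the upper bound in (2). Applying Markov's inequality to the known analysis of ARP bounds the failure probability by $1/c$ for the single set $T=T_k$. Inequality (7) gives the same bound for all subsets together.

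In the setting of (He et al. 2019), Theorem 2 provides one list of $k$ features from which a user may keep *any* $j$ and replace the others by extracted features. The error is then at most $j+1$ times the PCA error, however large $k$ is.

**Corollary 5:** Let $X$ have rank above $k$, and let $j$ be an integer with $1\le j<\gamma$. Every cover that proves $\gamma f_0$ has at least $(1-j/\gamma)\,p^{-j}$ members of size $j$ or more.

**Proof:** Fix $c$ with $1\le c<\gamma/j$. A member $T$ of size below $j$ has $f(T)\ge\gamma f_0>c(|T|+1)f_0$. By (7), with probability above $1-1/c$ the goal $T_k$ contains no such member. It must then contain a member of size at least $j$. By Lemma 1, each of those lies in $T_k$ with probability $\Delta(T)\le p^j$. So there are at least $(1-1/c)p^{-j}$ of them. Let $c$ tend to $\gamma/j$. ∎

## 5 Matching examples

**Theorem 3:** Let $k\ge1$.

**(a)** Let $1<\gamma<k+1$, suppose $d=(k+1)(1-1/\gamma)$ is not an integer, and let $j=\lfloor d\rfloor$. For every integer $q\ge2(\gamma-1)$ there is a matrix with $n=(k+1)q$ and $p=\bar p=k/n$ on which CSSP-A\* proves $\gamma f_0$ within $2\gamma\binom kj p^{-j}$ expansions.

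**(b)** For every $1\le s\le k$ and $\delta>0$ there is a matrix on which every goal has a subset $T$ of size $s$ with $f(T)>(s+1-\delta)f_0$.

**(c)** Let $2<\gamma<k+1$ be a non-integer, and let $j=\lfloor\gamma\rfloor$. For every integer $q\ge1$ there is a matrix with $p\le1/q$ on which $\gamma f_0$ is proved by a cover with at most $(j+1)p^{-j}+(k+1)p^{-2}$ members.

All these matrices have rank $k+1$.

**Proof:** We use one family, with parameters $1\le s\le k$, $q\ge1$ and $0<\eta<1$. Let $a\in\mathbb R^{k+1}$ have its first $s+1$ entries equal to $(s+1)^{-1/2}$ and its other entries zero. Let $Q$ be an orthogonal matrix whose last row is $a^\top$, and let $\Lambda=\operatorname{diag}(1,\dots,1,\eta)$. With $q$ copies of $Q$, define

$$X=q^{-1/2}\,\Lambda\,[\,Q\ \ Q\ \cdots\ Q\,].$$

The copies of column $i$ are said to have *type* $i$, and the first $s+1$ types are *special*. Since $XX^\top=\Lambda^2$, we have $f_0=\eta^2$. A column of type $i$ has leverage score $(1-a_i^2)/q$, so $q\le1/p$.

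By Lemma 4 below, a node with a repeated type has $f/f_0\ge\eta^{-2}$. A node with distinct types, $t$ of them special, has

$$\frac{f(T)}{f_0}=\frac{s+1}{s+1-t+\eta^2t}. \tag{8}$$

In each part we take $\eta$ sufficiently small.

**(a)** Take $s=k$, so that all leverage scores equal $k/n$. Since $j<d<j+1$, the nodes with $f<\gamma f_0$ are exactly those with distinct types and size at most $j$. None is a goal, because $d<k$. CSSP-A\* expands only such nodes until the fringe has none left. It therefore proves $\gamma f_0$ after $\sum_{t=0}^{j}\binom{k+1}{t}q^t$ expansions.

For $1\le t\le j$, the ratio of term $t-1$ to term $t$ is

$$\frac{t}{q(k+2-t)}\le\frac{\gamma-1}{q}\le\frac12 .$$

The sum is thus at most

$$2\binom{k+1}{j}q^j=\frac{2(k+1)}{k+1-j}\binom kj q^j\le2\gamma\binom kj p^{-j}.$$

**(b)** Take $q=1$. A goal omits only one column, so it contains $s$ special columns. By (8), these have $f/f_0=(s+1)/(1+\eta^2s)>s+1-\delta$.

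**(c)** Take $s=j$. Let the cover consist of all pairs of columns of equal type, and all sets of $j$ special columns of distinct types. A goal with no repeated type omits exactly one type, so it contains a set of the second kind. Hence this is a cover. Since $\gamma<j+1$, all its members have $f\ge\gamma f_0$. Their number is $(k+1)\binom q2+(j+1)q^j$. ∎

**Lemma 4:** In the matrix above, a node with a repeated type has $f\ge1$, and a node with distinct types satisfies (8).

**Proof:** If a type is repeated, then $X_T$ and $k-|T|$ further vectors span at most $k-1$ dimensions. The error is then at least $1+\eta^2$.

Otherwise the columns of $X_T$ are independent, and $f(T)$ is the error of the best hyperplane containing them:

$$f(T)=\min\big\{\|\Lambda u\|^2/\|u\|^2:\ u\ne0,\ X_T^\top u=0\big\}.$$

Substitute $z=Q^\top\Lambda u$. The constraint says that $z$ vanishes on the types in $T$. Also,

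$$\|\Lambda u\|^2=\|z\|^2,\qquad \|u\|^2=\|z\|^2+(\eta^{-2}-1)(a^\top z)^2 .$$

Over feasible unit vectors $z$, the maximum of $(a^\top z)^2$ is $(s+1-t)/(s+1)$. Substituting this value and dividing by $f_0=\eta^2$ gives (8). ∎

Part (a) matches Theorem 1 within the factor $2\gamma d/(d-j)$, which does not depend on $n$. Part (b) shows that the factor in (6) cannot be reduced for any subset size. Part (c), with $q\to\infty$, shows that the exponent in Corollary 5 is optimal for these values of $\gamma$.

The examples also separate the two kinds of proof. Take $\gamma=2.5$ and $k\ge2$ in part (c). A cover of $O(kq^2)$ pairs proves the bound. On the same matrix, Theorem 1 and Corollary 4 force both search and ordinary branch and bound to use $\Omega(q^{\lceil0.6(k+1)\rceil-1})$ nodes, for fixed $k$ and growing $q$.

## 6 Concluding remarks

Weighted A\* for the CSSP finds a selection and also proves a bound on its quality. With eigenvalue heuristics, the second task is expensive even in the best case. After $k^{O(1)}$ expansions the proved bound exceeds the PCA error by a factor of at most $1+O(1/k)$, on every matrix of rank above $k$. No choice of weight, expansion order, or admissible function of the eigenvalues changes this.

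The results leave two routes to stronger guarantees at low cost. One is to use information about the individual unselected columns, which lies outside Corollary 3. The other is to use general covers. For these, the best-case exponent of $1/p$ drops from about $(k+1)(1-1/\gamma)$ to $\lfloor\gamma\rfloor$ when $2<\gamma<k+1$ is not an integer. We have not shown that small covers exist for typical data, or that they can be found quickly.

A selection satisfying (6) up to a factor $c>1$ is produced by one run of ARP with probability above $1-1/c$. We do not know whether a selection satisfying (6) exactly can be computed in polynomial time.
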